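\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DeltaE}{\Delta_{n,\mathrm{E}}}
\newcommand{\Kt}{\widetilde K_{3,n}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of explicit bounds for the first-order Edgeworth expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derumigny, Girard and Guyonvarch gave explicit bounds on the uniform error of the first-order Edgeworth expansion for sums of independent random variables with four moments. We give a short proof of their main theorem in a stronger form: its four long remainders, which decay polynomially, are replaced by a single exponentially small term. The key step is a sharp differential inequality for the characteristic function of one summand. The argument does not depend on whether the summands are skewed or identically distributed, and it uses no numerical integration. It also yields their second theorem, which involves the tail of the characteristic function of the sum.
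\end{abstract}

\section{Introduction}

Inference on a mean usually rests on the normal approximation, and the first-order Edgeworth expansion corrects that approximation for skewness. To rely on the correction at a given sample size, one needs an error bound in which every constant is known. This article shows that such a bound can be proved in a few pages.

Let $X_1,\dots,X_n$ be independent centered random variables with finite fourth moments. Put $B_n^2:=\sum_j\E[X_j^2]$, $\xi_j:=X_j/B_n$ and $S_n:=\sum_j\xi_j$. The bounds involve the standardized moments
\[
\lambda_{3,n}:=\sqrt n\sum_{j=1}^n\E[\xi_j^3],\qquad
\Kt:=\sqrt n\sum_{j=1}^n\big(\E|\xi_j|^3+\E|\xi_j|\,\E[\xi_j^2]\big),\qquad
K_{4,n}:=n\sum_{j=1}^n\E[\xi_j^4].
\]
With $\Phi$ and $\varphi$ the standard normal distribution function and density, the quantity to be bounded is
\[
\DeltaE:=\sup_{x\in\mathbb R}\big|\Prob(S_n\le x)-G_n(x)\big|,
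\qquad
G_n(x):=\Phi(x)+\frac{\lambda_{3,n}}{6\sqrt n}(1-x^2)\varphi(x).
\]

The asymptotic behavior of $\DeltaE$ for identically distributed (\textit{i.i.d.}) summands has been known since \citet{esseen}. For the plain normal approximation, small explicit constants were obtained from the smoothing inequality of \citet{prawitz72} by \citet{prawitz75}, \citet{tyurin} and \citet{shevA}, among others. \citet{buhler} give explicit Edgeworth bounds for lattice variables. The closest work to ours is \citet{dgg}, henceforth DGG. Their main result, Theorem~1, bounds $\DeltaE$ explicitly under moment conditions alone, for summands that need not be identically distributed (\textit{i.n.i.d.}). Their Theorem~2 is a variant suited to smooth distributions. We know of no other proof of these two results.

DGG expand the characteristic function of each summand, then its logarithm, then the exponential of the sum, and they keep track of every resulting term. This classical route is also followed in recent work such as \citet[Appendix~A.2]{hecheng}. The logarithms are controlled only at frequencies up to order $(n/K_{4,n})^{1/4}$, so DGG need a second approximation to reach frequencies of order $\sqrt n/\Kt$.

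We replace both steps by one inequality. The characteristic function $\phi$ of a centered variable $X$ satisfies, at every frequency $t\ge0$,
\begin{equation}\label{eq:key}
\Big|\phi'(t)+\Big(\E[X^2]\,t+\frac i2\,\E[X^3]\,t^2\Big)\phi(t)\Big|\le\frac{\E[X^4]}{3}\,t^3 .
\end{equation}
By the product rule, these errors add up over independent summands. One integration then compares the characteristic function of $S_n$ with $\exp\big(-t^2/2-i\lambda_{3,n}t^3/(6\sqrt n)\big)$. The modulus of this function does not involve $\lambda_{3,n}$, so skewness creates no cross terms. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \textit{DGG, Theorem 1} & \textit{Theorem~\ref{thm:main} below}\\
\midrule
Cases treated separately & four & one\\
Low frequencies & three nested Taylor expansions & Inequality~\eqref{eq:key}\\
Intermediate frequencies & a telescoping estimate & no separate step\\
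Integrals maximized numerically & six & none\\
Remainder, for bounded $K_{4,n}$ & $O(n^{-5/4})$ to $O(n^{-2})$ & exponentially small\\
\bottomrule
\end{tabular}
\caption{The two proofs of the bound under moment conditions.}
\label{tab}
\end{table}

Several ideas are borrowed. The smoothing inequality, its cutoff and the point at which the high frequencies begin are those used by DGG, following Prawitz. Differential equations for characteristic functions go back at least to \citet{tikhomirov}. \citet{tyurin} uses the third-moment analogue of~\eqref{eq:key} much as we use~\eqref{eq:key}, and \citet{shevB} differentiates it once more, as we do. The left-hand side of~\eqref{eq:key} is the remainder in the cumulant expansion of \citet{barbour}, for exponential test functions. We bound it by interpolating at the zeros of an orthogonal polynomial, a device from Gaussian quadrature that also appears in \citet{gr}. We have not found~\eqref{eq:key} itself in the literature.

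No lemma of DGG is used. Beyond textbook facts, we quote only Prawitz's smoothing inequality, his bound on its kernel, and the values of the constants $\chi$ and $\theta$ below. The original proof relies on all of these too.

Section~\ref{sec:moments} states the bound under moment conditions and Section~\ref{sec:tail} its variant for smooth distributions. Both are proved in Appendix~\ref{app:proofs}, from two integral estimates given in Appendix~\ref{app:integrals}. Appendix~\ref{app:lemmas} contains the two underlying lemmas on characteristic functions.

\medskip

\textbf{Additional notation.}
We write $f$ and $f_j$ for the characteristic functions of $S_n$ and $\xi_j$, and set
\[
\ell:=\Kt/\sqrt n,\qquad v:=\lambda_{3,n}/\sqrt n,\qquad L:=K_{4,n}/n .
\]
Since $\sum_j\E[\xi_j^2]=1$, the Lyapunov and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:lL}
\ell\le2\sum_j\E|\xi_j|^3\le2\sqrt L .
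\end{equation}
The maximum of $(\cos x-1+x^2/2)/x^3$ over $x>0$ is $\chi\approx0.09916$, and it is attained at $\theta\approx3.9959$ \citep[see, e.g.,][Section~2]{tyurin}. These are the constants $\chi_1$ and $\theta_1^*=2\pi t_1^*$ of DGG. Finally, $a\wedge b:=\min(a,b)$ and $\Gamma(a,x):=\int_x^\infty u^{a-1}e^{-u}\,du$.

\section{Bounding $\DeltaE$ with four moments}\label{sec:moments}

One assumption covers the \textit{i.i.d.} and \textit{i.n.i.d.} settings.

\begin{assumption}[Moments]\label{hyp}
The variables $X_1,\dots,X_n$ are independent, with $\E[X_j]=0$ and $0<\E[X_j^4]<\infty$ for each $j$.
\end{assumption}

\begin{theorem}[Edgeworth bound with four moments]\label{thm:main}
Under Assumption~\ref{hyp}, for every $n\ge1$,
\[
\DeltaE\le\frac{\Kt}{2\sqrt{2\pi n}}
+\frac{0.036\,\Kt^2+0.175\,K_{4,n}+0.036\,\lambda_{3,n}^2}{n}
+0.264\exp\bigg(-\frac{1.2\,n}{\Kt^2}\bigg).
\]
\end{theorem}

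The proof is in Section~\ref{ssec:thms}. This bound never exceeds that of DGG, as we check in Section~\ref{ssec:cor1}. Their main theorem therefore follows, with its original constants and in all four of its cases.

\begin{corollary}[Theorem~1 of DGG]\label{cor:one}
Under Assumption~\ref{hyp}, for $n\ge3$,
\[
\DeltaE\le\frac{0.1995\,\Kt}{\sqrt n}
+\frac{0.031\,\Kt^2+0.195\,K_{4,n}+0.054\,|\lambda_{3,n}|\Kt+0.03757\,\lambda_{3,n}^2}{n}+r_{1,n},
\]
where $r_{1,n}$ is the remainder that Equations~(3)--(6) of DGG assign to the case at hand (i.i.d.\ or i.n.i.d., with or without skewness).
\end{corollary}

\begin{remark}
The leading constant in Theorem~\ref{thm:main} cannot be lowered. For symmetric $\pm1$ summands and even $n$, we have $\Kt=2$ and $\Prob(S_n=0)\sim2/\sqrt{2\pi n}$. As $G_n$ is continuous, $\DeltaE$ is at least half of this probability.
\end{remark}

\begin{example}
Take i.i.d.\ summands with $K_{4,n}\le9$, the default value proposed by DGG. Then $\Kt\le\sqrt{K_{4,n}}+1\le4$ and $\lambda_{3,n}^2\le K_{4,n}-1\le8$, so that
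\[
\DeltaE\le0.798/\sqrt n+2.44/n+0.264\,e^{-0.075n}.
\]
For $n=500$, this is less than $0.041$.
\end{example}

\section{Bounding $\DeltaE$ through the tail of the characteristic function}\label{sec:tail}

When $f$ is small at high frequencies, a larger cutoff in the same argument removes the term of order $n^{-1/2}$.

\begin{theorem}\label{thm:tail}
Under Assumption~\ref{hyp}, for every $n\ge1$ and $T\ge2\pi/\ell$,
\[
\DeltaE\le\frac{0.175\,K_{4,n}+0.036\,\lambda_{3,n}^2}{n}+\frac{\sqrt{\pi/2}}{T}
+\frac{1.0253}{\pi}\int_{2/\ell}^{T}\frac{|f(t)|}{t}\,dt
+\frac1\pi\int_{2/\ell}^{T/\pi}\frac{e^{-t^2/2}}{t}\,dt .
\]
\end{theorem}

Let $a_n:=(\theta/\ell)\wedge(16\pi^3/\ell^4)$ and $b_n:=(2\pi/\ell)^4$. The choice $T=b_n$ leads to the following statement (Section~\ref{ssec:cor2}), from which DGG derive their bounds of order $n^{-1}$.

\begin{corollary}[Theorem~2 of DGG]\label{cor:two}
Under Assumption~\ref{hyp}, for $n\ge3$,
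\[
\DeltaE\le\frac{0.195\,K_{4,n}+0.038\,\lambda_{3,n}^2}{n}
+\frac{1.0253}{\pi}\int_{a_n}^{b_n}\frac{|f(t)|}{t}\,dt+r_{2,n},
\]
where $r_{2,n}$ is the remainder that Equations~(11)--(14) of DGG assign to the case at hand.
\end{corollary}

\appendix

\section{Proofs of the theorems and corollaries}\label{app:proofs}

\subsection{Outline}

Prawitz's kernel is
\[
M(s):=(1-|s|)\,\pi s\cot(\pi s)+|s|-i\pi s(1-|s|)\qquad(0<|s|<1),
\]
with $M(0):=1$ and $M(s):=0$ for $|s|\ge1$. For every random variable $S$ with characteristic function $f_S$, every real $x$ and every $T>0$,
\begin{equation}\label{eq:prawitz}
\Prob(S\le x)\le\frac12+\frac{i}{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}e^{-itx}M(t/T)f_S(t)\,\frac{dt}{t}.
\end{equation}
This is the smoothing inequality of \citet{prawitz72}, in the form given by \citet[Equations~(2.2) and~(2.6)]{pinelis}. We also use the bound of \citet{prawitz75},
\begin{equation}\label{eq:M}
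|M(s)|\le1.0253\qquad(s\in\mathbb R).
\end{equation}

Put $h(t):=\exp(-t^2/2-ivt^3/6)$. The next lemma, proved in Section~\ref{ssec:smoothing}, reduces both theorems to the two integrals
\[
I_1:=\frac{1.0253}{\pi}\int_0^{2/\ell}|f(t)-h(t)|\,\frac{dt}{t},
\qquad
I_2(T):=\frac1\pi\int_{2/\ell}^{T}|M(t/T)f(t)|\,\frac{dt}{t}.
\]

\begin{lemma}\label{lem:smoothing}
For every $T\ge2\pi/\ell$,
\[
\DeltaE\le\frac{\sqrt{\pi/2}}{T}+\frac{v^2}{9\pi}+I_1+I_2(T)
+\frac1\pi\int_{2/\ell}^{T/\pi}\frac{e^{-t^2/2}}{t}\,dt .
\]
\end{lemma}

In Appendix~\ref{app:integrals} we show that
\begin{align}
I_1&\le0.175\,L,\label{eq:I1}\\
I_2(2\pi/\ell)&\le0.036\,\ell^2+0.264\,e^{-1.2/\ell^2}.\label{eq:I2}
\end{align}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}}\label{ssec:thms}

Insert~\eqref{eq:I1} and $1/(9\pi)<0.036$ in Lemma~\ref{lem:smoothing}. Bounding $I_2(T)$ by means of~\eqref{eq:M} gives Theorem~\ref{thm:tail}. For Theorem~\ref{thm:main}, take $T=2\pi/\ell$. The first term of the lemma becomes $\ell/(2\sqrt{2\pi})$, its last term vanishes, and~\eqref{eq:I2} applies. \qed

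\subsection{Proof of Corollary~\ref{cor:one}}\label{ssec:cor1}

We have $1/(2\sqrt{2\pi})<0.1995$, and $0.036\,\ell^2+0.175\,L\le0.031\,\ell^2+0.195\,L$ by~\eqref{eq:lL}. Since $y^2e^{-y}\le4e^{-2}$ for $y\ge0$, we also have $0.264\,e^{-1.2/\ell^2}\le0.1\,\ell^4$. It is thus enough to read off from the definitions that $r_{1,n}\ge0.1\,\ell^4$.

Each version of $r_{1,n}$ is a sum of nonnegative terms. Indeed, outside absolute values, the only differences that occur have the form $\Gamma(a,x\wedge y)-\Gamma(a,y)$, $y^p-(x\wedge y)^p$ or $e_{2,n}-1.006792$, where DGG's factor $e_{2,n}$ is at least $e^{0.0119}>1.0119$. In all four versions, the first term is
\[
\frac{14.1961+67.0415}{16\pi^4}\,\ell^4\ge0.052\,\ell^4 .
\]
The two \textit{i.n.i.d.} versions also contain $9.8197\,L^2$ or $6.1361\,L^2$, which exceeds $0.05\,\ell^4$ by~\eqref{eq:lL}. The two \textit{i.i.d.} versions contain, through Equations~(7) and~(8) of DGG,
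\[
e_{2,n}\,\frac{0.1088\,K_{4,n}^2+1.3321\,K_{4,n}+4.0779}{n^2}
\ge\frac{0.1\,(K_{4,n}+3)^2}{n^2}\ge0.05\,\ell^4,
\]
because in that case $\Kt^2\le(\sqrt{K_{4,n}}+1)^2\le\frac43(K_{4,n}+3)$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}\label{ssec:cor2}

Put $c:=1-2\chi\theta>0$ and $w:=72\pi^6/\ell^8$. Each version of $r_{2,n}$ is again a sum of nonnegative terms. Three of them are $1.2533/b_n$,
\begin{align*}
R_1&:=\frac{1.0253}{\pi}\Big[\Gamma\Big(0,c\Big(\frac{2}{\ell^2}\wedge w\Big)\Big)
-\Gamma\Big(0,c\Big(\frac{\theta^2}{2\ell^2}\wedge w\Big)\Big)\Big],\\
R_2&:=\frac{1.0253}{\pi}\Big[\Gamma\Big(0,\frac{2}{\ell^2}\wedge w\Big)-\Gamma(0,2w)\Big].
\end{align*}
If $\ell>4.5$, then $0.195\,L+1.2533/b_n>1.3$ by~\eqref{eq:lL}. The claim then follows from the trivial bound $\DeltaE\le1+0.0665\,|v|\le1.03+0.038\,v^2$.

If $\ell\le4.5$, then $a_n=\theta/\ell$, $b_n\ge2\pi/\ell$ and $2/\ell^2\le\theta^2/(2\ell^2)\le w$. Apply Theorem~\ref{thm:tail} with $T=b_n$, and note that for $\alpha>0$,
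\[
\int_a^be^{-\alpha t^2/2}\,\frac{dt}{t}=\frac12\big[\Gamma(0,\alpha a^2/2)-\Gamma(0,\alpha b^2/2)\big].
\]
As $(b_n/\pi)^2/2\le2w$, the last term of that theorem is at most $R_2$. Lemma~\ref{lem:modulus} gives $|f(t)|\le e^{-ct^2/2}$ on $[2/\ell,a_n]$, so this interval contributes at most $R_1$ to the term involving $f$. Finally, $(\sqrt{\pi/2}-1.2533)/b_n\le10^{-4}\ell^2\le0.02\,L$. \qed

\subsection{Proof of Lemma~\ref{lem:smoothing}}\label{ssec:smoothing}

Let $q(y):=1/y-\cot y=\sum_{k\ge1}2y/(k^2\pi^2-y^2)$. The ratio $q(y)/y$ increases on $(0,\pi)$ and $q(1)<0.36$, so $0\le q(y)\le0.36\,y$ on $(0,1]$. For $0<s<1$, the definition of $M$ can be rewritten in two ways:
\begin{equation}\label{eq:Mq}
M(s)=1-\pi s(1-s)\big(q(\pi s)+i\big)=\pi s(1-s)\big(q(\pi-\pi s)-i\big).
\end{equation}
For $s\le1/\pi$ we have $q(\pi s)^2\le s$, and the first form gives $|M(s)-1|\le\pi s(1-s)(1+s)\le\pi s$.

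The Fourier transform of $G_n'$ is $g(t):=e^{-t^2/2}(1-ivt^3/6)$. By Fourier inversion,
\[
G_n(x)=\frac12+\frac{i}{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}e^{-itx}g(t)\,\frac{dt}{t}.
\]
Subtract this from~\eqref{eq:prawitz}. Changing $t$ to $-t$ conjugates $M$, $f$ and $g$, so
\[
\Prob(S_n\le x)-G_n(x)\le\frac1\pi\int_0^\infty|M(t/T)f(t)-g(t)|\,\frac{dt}{t}.
\]
Since $|e^{-iy}-1+iy|\le y^2/2$ for real $y$, replacing $g$ by $h$ costs at most
\[
\frac1\pi\int_0^\infty\frac{v^2t^5}{72}\,e^{-t^2/2}\,dt=\frac{v^2}{9\pi}.
\]
Next, $|h(t)|=e^{-t^2/2}$ and $2/\ell\le T/\pi$, so that
\[
|M(t/T)f(t)-h(t)|\le
\begin{cases}
1.0253\,|f(t)-h(t)|+(\pi t/T)\,e^{-t^2/2}&\text{if }t\le2/\ell,\\
|M(t/T)f(t)|+e^{-t^2/2}&\text{if }t>2/\ell.
\end{cases}
\]
For $t\ge T/\pi$, we bound the last term by $(\pi t/T)e^{-t^2/2}$ as well. Integrating against $dt/(\pi t)$ shows that $\Prob(S_n\le x)-G_n(x)$ is at most the right-hand side of the lemma.

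That right-hand side is unchanged when every $X_j$ is replaced by $-X_j$. Applied to these variables at the point $-x$, the same inequality bounds $G_n(x)-\Prob(S_n<x)$, and hence $G_n(x)-\Prob(S_n\le x)$. \qed

\section{Control of $I_1$ and $I_2$}\label{app:integrals}

\subsection{Control of $I_1$: proof of~\eqref{eq:I1}}

Let $\rho_j(t):=f_j'(t)+\big(\E[\xi_j^2]\,t+i\,\E[\xi_j^3]\,t^2/2\big)f_j(t)$. By the product rule,
\[
h(t)\,(f/h)'(t)=f'(t)+(t+ivt^2/2)f(t)=\sum_{j=1}^n\rho_j(t)\prod_{k\ne j}f_k(t).
\]
Lemma~\ref{lem:key} gives $\sum_j|\rho_j(t)|\le Lt^3/3$. For $0\le t\le2/\ell$, Lemma~\ref{lem:modulus} and $\chi<0.1$ bound the modulus of each product by $\sqrt e\,e^{-0.3t^2}$. As $f(0)=h(0)=1$, on this range
\[
|f(t)-h(t)|\le\frac{\sqrt e\,L}{3}\,e^{-t^2/2}\int_0^ts^3e^{0.2s^2}\,ds
=\frac{\sqrt e\,L}{3}\,t^4\int_0^1r^3e^{-(1-0.4r^2)t^2/2}\,dr .
\]
We now use $\int_0^\infty t^3e^{-at^2/2}\,dt=2/a^2$ and
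\[
\int_0^1\frac{2r^3\,dr}{(1-0.4r^2)^2}=\frac{25}{6}+\frac{25}{4}\log\frac35<0.975
\]
to conclude that $I_1\le\dfrac{1.0253}{\pi}\cdot\dfrac{\sqrt e}{3}\cdot0.975\,L\le0.175\,L$. \qed

\subsection{Control of $I_2$: proof of~\eqref{eq:I2}}

With the function $\psi$ of Lemma~\ref{lem:modulus} and the substitution $u=\ell t$,
\[
I_2(2\pi/\ell)\le\frac1\pi\int_2^{2\pi}\Big|M\Big(\frac{u}{2\pi}\Big)\Big|\,e^{-\psi(u)/\ell^2}\,\frac{du}{u}.
\]
We split the integral at $2\pi-1.8$, which is larger than $\theta$.

Above this point, write $u=2\pi-2y$ with $0<y\le0.9$. Concavity gives $\sin y\ge0.87\,y$, so $\psi(u)=2\sin^2y\ge1.5\,y^2$. The second form in~\eqref{eq:Mq} and $q(y)\le0.324$ give $|M(u/(2\pi))|\le1.06\,uy/(2\pi)$. This part of the integral is therefore at most
\[
\frac{1.06}{\pi^2}\int_0^\infty y\,e^{-1.5y^2/\ell^2}\,dy=\frac{1.06}{3\pi^2}\,\ell^2\le0.036\,\ell^2 .
\]

Below this point, $\psi\ge1.2$. Indeed, on $[2,\theta]$ we have $\psi(u)\ge u^2/2-u^3/10$, and this cubic is concave on $[2,4]$ with end values $1.2$ and $1.6$. On $[\theta,2\pi-1.8]$, $\psi$ decreases to $2\sin^2(0.9)>1.2$. By~\eqref{eq:M}, this part is at most
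\[
\frac{1.0253}{\pi}\,\log(\pi-0.9)\,e^{-1.2/\ell^2}\le0.264\,e^{-1.2/\ell^2}.
\]
Adding the two parts gives~\eqref{eq:I2}. \qed

\section{Lemmas on characteristic functions}\label{app:lemmas}

\subsection{The differential inequality}

\begin{lemma}\label{lem:key}
If $\E[X]=0$ and $0<\E[X^4]<\infty$, the characteristic function $\phi$ of $X$ satisfies~\eqref{eq:key} for all $t\ge0$.
\end{lemma}

The constant $1/3$ is optimal, since $t\cos t-\sin t\sim-t^3/3$ as $t\to0$ in the symmetric $\pm1$ case.

\begin{proof}
By scaling, we may assume that $\E[X^2]=1$. Put $\mu:=\E[X^3]$, $\gamma:=\E[X^4]$ and $Q(x):=x^2-\mu x-1$. Then
\[
\E[Q(X)]=\E[XQ(X)]=0,\qquad\E[Q(X)^2]=\gamma-\mu^2-1 .
\]
In particular $1+\mu^2\le\gamma$, which is Pearson's inequality. Let $\rho(t):=\phi'(t)+(t+i\mu t^2/2)\phi(t)$. Since $\phi''-i\mu\phi'+\phi=-\E[Q(X)e^{itX}]$, differentiation gives
\begin{equation}\label{eq:rho}
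\rho'(t)-i\mu\rho(t)=-\E\big[Q(X)e^{itX}\big]+\frac{\mu^2t^2}{2}\,\phi(t)
+t\Big(1+\frac{i\mu t}{2}\Big)\phi'(t).
\end{equation}

Let $p$ be the affine function that agrees with $x\mapsto e^{itx}$ at the two real zeros of $Q$. The error formula for linear interpolation, applied to $\operatorname{Re}(\omega e^{itx})$ for each $\omega$ of modulus one, gives $|e^{itx}-p(x)|\le t^2|Q(x)|/2$ for all real $x$. As $\E[Q(X)p(X)]=0$,
\[
\big|\E[Q(X)e^{itX}]\big|\le\frac{t^2}{2}\,(\gamma-\mu^2-1).
\]
Moreover, $|\phi'(t)|\le\E|X|\le1$ and $|\phi'(t)|=|\E[X(e^{itX}-1)]|\le t$. Hence
\[
\Big|\Big(1+\frac{i\mu t}{2}\Big)\phi'(t)\Big|\le\sqrt{t^2+\frac{\mu^2t^2}{4}}\le t\Big(1+\frac{\mu^2}{2}\Big).
\]
The right-hand side of~\eqref{eq:rho} thus has modulus at most $t^2(\gamma+1+\mu^2)/2\le\gamma t^2$. In other words, $|(e^{-i\mu t}\rho(t))'|\le\gamma t^2$. Since $\rho(0)=0$, we get $|\rho(t)|\le\gamma t^3/3$.
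\end{proof}

\subsection{The bound on the modulus}

The last lemma is known. It goes back to Prawitz, and its first inequality is contained in \citet[Theorem~2.2]{shevA}, from which DGG quote it. We include the classical convexity argument for completeness.

\begin{lemma}\label{lem:modulus}
Let $\psi(u):=u^2/2-\chi u^3$ on $[0,\theta]$ and $\psi(u):=1-\cos u$ on $[\theta,2\pi]$. For $0\le t\le2\pi/\ell$ and every $j$,
\[
|f(t)|\le e^{-\psi(\ell t)/\ell^2}
\qquad\text{and}\qquad
\prod_{k\ne j}|f_k(t)|\le\sqrt e\;e^{-\psi(\ell t)/\ell^2}.
\]
\end{lemma}

\begin{proof}
Put $d_k:=(1-|f_k(t)|^2)/2$. Then $|f_k(t)|\le e^{-d_k}$ and $d_k\le1/2$, so it suffices to show that $\sum_kd_k\ge\psi(\ell t)/\ell^2$.

Let $\kappa(x):=(1-\cos x)/x^2$. Define $m(x):=\psi(x)/x^2$ on $(0,2\pi]$ and $m(x):=0$ for $x>2\pi$. By the definition of $\chi$ and $\theta$, the line $1/2-\chi x$ lies below $\kappa$ and is tangent to it at $\theta$. Also $\kappa(2\pi)=\kappa'(2\pi)=0$. So $m\le\kappa$, and $m$ is continuously differentiable. Next,
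\[
x^4\kappa''(x)=x^2\cos x-4x\sin x+6(1-\cos x).
\]
On $[3\pi/2,2\pi]$, all three terms are nonnegative. On $[5\pi/4,3\pi/2]$, we have $-\sin x\ge|\cos x|$, so their sum is at least $(6+4x-x^2)|\cos x|\ge0$. Since $\theta>5\pi/4$, the function $m$ is convex. As it is eventually zero, it is also nonincreasing.

Let $\eta_k:=|\xi_k-\xi_k'|$, where $\xi_k'$ is an independent copy of $\xi_k$. Because $\sum_k\E[\eta_k^2]=2$, the formula $\Prob(Y\in A):=\frac12\sum_k\E[\eta_k^2\,\mathbf 1\{\eta_k\in A\}]$ defines the law of a positive random variable $Y$. Expanding the square and using $\E[\xi_k]=0$, we find
\[
\E[Y]=\frac12\sum_k\E[\eta_k^3]\le\frac12\sum_k\E\big[(\xi_k-\xi_k')^2(|\xi_k|+|\xi_k'|)\big]=\ell .
\]
For $t>0$, Jensen's inequality now gives
\[
\sum_kd_k=\frac12\sum_k\E[1-\cos(t\eta_k)]=t^2\,\E[\kappa(tY)]
\ge t^2\,\E[m(tY)]\ge t^2m(\ell t)=\frac{\psi(\ell t)}{\ell^2}.\qedhere
\]
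\end{proof}

\end{document}
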